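\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\begin{center}
{\large\bf SPECTRAL FACTORIZATION OF MATRIX POLYNOMIALS IN GENERALIZED BASES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a matrix polynomial with nonsingular leading coefficient, expressed in a basis whose consecutive ratios satisfy a partial fraction bound, Melman enclosed the eigenvalues in a union of disks and counted those in each component. We prove, under the same assumptions, that the polynomial splits whenever this region does. Up to its leading coefficient, it is a product of monic factors, one for each component that contains eigenvalues, in any prescribed order. This holds for every subordinate norm and for components of any shape. The required separation of the disks is best possible, and the Rouch\'e inequality behind the eigenvalue count does not suffice for the conclusion.
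\vskip 0.15cm
\noindent{\bf AMS(MOS) subject classification:} 15A18, 15A23, 47A56, 47A68
\end{abstract}

\section{Introduction}
\label{introduction}

Let $P$ be a polynomial of degree $n$ whose coefficients are complex $m\times m$ matrices. If its leading coefficient is nonsingular, then $\det P$ has $nm$ zeros, the eigenvalues of $P$. A basic way to reduce the eigenvalue problem, or the associated differential equation, is to write $P$ as a product of polynomials of lower degree, each carrying one part of the spectrum. Accounts of such spectral factorizations can be found in~\cite{GLR} and~\cite{Markus}.

A monic factor of degree $k$ carries $km$ eigenvalues, but a cluster of $km$ eigenvalues need not come from a factor. For example, $\operatorname{diag}\bigl((z-1)^2,(z+1)^2\bigr)$ has two eigenvalues at $1$ and two at $-1$. If it equals $(zI-X)(zI-Y)$, then $XY=I$, so $X$ and $Y$ cannot have the spectra $\{1\}$ and $\{-1\}$.

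Melman~\cite{Melman}, extending results on scalar polynomials in~\cite[Chapter~8]{RS}, obtained an inclusion region for the eigenvalues of a matrix polynomial expressed in a generalized basis. The region is a union of disks, and the number of eigenvalues in each of its components is a multiple of $m$. We ask whether there is always a factorization of $P$ behind this count, and we show that there is.

The closest earlier results concern circles. A rational matrix function has a canonical Wiener--Hopf factorization with respect to a circle if its distance from the identity there is less than one, either uniformly in the spectral norm or in the Wiener norm; see~\cite{CG}, \cite{GK}, and, for a recent treatment of the first case, \cite{HKR}. The Wiener norm criterion yields a splitting into two factors when a circle separates two groups of Melman's disks, because $1/(z-r)$ has Wiener norm $1/d$ on a circle at distance $d$ from $r$. Components of a union of disks, however, can interlock. For other contours, the standard perturbation theorem requires a smallness condition involving the norms of the Cauchy projections~\cite{CG}, and several criteria that are valid for circles are known to fail~\cite{KMM}, \cite{MM}.

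Our result needs no condition on the shape of the components and no enlargement of the disks, which may even touch. It also bounds the factors. In a Newton basis, for instance, no factor has a larger Cauchy radius than $P$ itself.

The proof follows the scheme of factorization in decomposing algebras~\cite{CG}. Its main ingredient is a norm on rational functions for which the partial fraction decomposition is contractive, however the disjoint groups of disks are placed. Algebras generated by the functions $1/(z-r)$ play a similar role over non-archimedean fields in algebraic patching~\cite{HV}. To pass from a generalized basis to this norm, we adapt to complex residues the compression technique of Malamud~\cite{Malamud} and Pereira~\cite{Pereira}, which Borcea~\cite{Borcea} developed further for arbitrary positive residues.

We now recall the definitions and the theorem on which our question rests. All matrix norms are subordinate, i.e., induced by a vector norm.

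\begin{definition}[$\gamma$-basis]
Let $q_0,\dots,q_n$ be nonzero scalar polynomials with $\deg q_j=j$, and let $r_{1j},\dots,r_{jj}$ be the zeros of $q_j$, repeated according to multiplicity. We call $\{q_j\}$ a $\gamma$-basis, where $\gamma>0$, if for $j=1,\dots,n$ there are numbers $\alpha_i^{(j)}\ge0$ with $\sum_{i=1}^j\alpha_i^{(j)}\le\gamma$ such that
\begin{equation}
\label{basis}
\left|\frac{q_{j-1}(z)}{q_j(z)}\right|\le\sum_{i=1}^j\frac{\alpha_i^{(j)}}{|z-r_{ij}|}
\qquad\text{whenever } q_j(z)\ne0 .
\end{equation}
\end{definition}

\begin{definition}[Cauchy radius]
Let $P=\sum_{j=0}^nA_jq_j$, with $A_j\in\C^{m\times m}$ and $A_n$ nonsingular. The Cauchy radius of $P$ in the basis $\{q_j\}$ is the positive number $\rho$ for which
\begin{equation}
\label{radius}
\|A_n^{-1}\|\sum_{k=1}^n\|A_{n-k}\|\,\rho^{-k}=1 .
\end{equation}
If $A_0=\dots=A_{n-1}=0$, the Cauchy radius is zero.
\end{definition}

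\begin{theorem}[{\cite[Theorem~2.1]{Melman}}]
\label{melman}
Let $P=\sum_{j=0}^nA_jq_j$, with $A_n$ nonsingular, have Cauchy radius $\rho>0$ in the $\gamma$-basis $\{q_j\}$. Then all eigenvalues of $P$ belong to
\[
\Reg=\bigcup_{1\le i\le j\le n}\{z\in\C:|z-r_{ij}|\le\gamma\rho\},
\]
and a component of $\Reg$ with $k$ zeros of $q_n$ contains exactly $km$ eigenvalues.
\end{theorem}

The count is obtained from a matrix version of Rouch\'e's theorem and the inequality
\begin{equation}
\label{rouche}
\|A_n^{-1}\|\sum_{j=0}^{n-1}\|A_j\|\left|\frac{q_j(z)}{q_n(z)}\right|<1 ,
\end{equation}
which holds outside $\Reg$. Dividing all the $q_j$ by the same constant changes neither $\gamma$ nor $\rho$. We therefore assume from now on that $q_n$ is monic, and we write $r_i=r_{in}$ for its zeros.

Section~\ref{mainresult} contains the factorization theorem and its proof. In Section~\ref{examples} we apply it to a vibration problem and show that its separation condition can be neither relaxed nor replaced by~(\ref{rouche}).

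\section{Main result}
\label{mainresult}

\begin{theorem}
\label{main}
Let $P=\sum_{j=0}^nA_jq_j$, with $A_n$ nonsingular, have Cauchy radius $\rho>0$ in a $\gamma$-basis with $q_n(z)=\prod_{i=1}^n(z-r_i)$. Let $J_1,\dots,J_s$, $s\ge2$, be a partition of $\{1,\dots,n\}$ into nonempty sets, listed in any order, and let $\delta$ be the smallest distance $|r_i-r_j|$ with $i$ and $j$ in different sets. If
\begin{equation}
\label{separation}
\delta\ge2\gamma\rho ,
\end{equation}
then
\begin{equation}
\label{factorization}
P(z)=A_nP_1(z)P_2(z)\cdots P_s(z),
\end{equation}
where $P_\ell$ is a monic matrix polynomial of degree $|J_\ell|$ whose eigenvalues lie in
\[
\Reg_\ell=\bigcup_{i\in J_\ell}\{z\in\C:|z-r_i|\le\gamma\rho\}.
\]
If $\delta>2\gamma\rho$, these properties determine the factors uniquely. In all cases the factors can be chosen to satisfy the following as well.
\begin{itemize}
\item[{\rm(a)}] Whenever $J_\ell$ consists of a single index $i$, write $P_\ell(z)=zI-Z_i$. Then $\|Z_i-r_iI\|\le\gamma\rho$ and, with the product taken over all such $i$,
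\begin{equation}
\label{product}
\prod_i\left(1-\frac{2\|Z_i-r_iI\|}{\delta}\right)\ge1-\frac{2\gamma\rho}{\delta}.
\end{equation}
\item[{\rm(b)}] Suppose that $\gamma=1$ and $\{q_j\}$ is the Newton basis $q_j(z)=\prod_{i\le j}(z-r_i)$. Then $P_\ell$ has Cauchy radius at most $\rho$ in the Newton basis with nodes $r_i$, $i\in J_\ell$, taken in order of increasing index.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first turns the inequality~(\ref{basis}) into an identity with controlled coefficients.

\begin{lemma}
\label{expansion}
For a $\gamma$-basis and $1\le k\le j\le n$, there are complex numbers $c_S$, indexed by the $k$-element subsets $S$ of $\{1,\dots,j\}$, such that
\begin{equation}
\label{expand}
\frac{q_{j-k}(z)}{q_j(z)}=\sum_{|S|=k}\frac{c_S}{\prod_{i\in S}(z-r_{ij})}
\qquad\text{and}\qquad\sum_{|S|=k}|c_S|\le\gamma^k .
\end{equation}
\end{lemma}

\begin{proof}
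We use induction on $k$. The function $g=q_{j-1}/q_j$ vanishes at infinity. By~(\ref{basis}) its poles are simple, and the modulus of its residue at a point $r$ is at most the sum of those $\alpha_i^{(j)}$ for which $r_{ij}=r$. Assigning each residue to one such index, we get
\[
g(z)=\sum_{i=1}^j\frac{c_i}{z-r_{ij}},\qquad\sum_{i=1}^j|c_i|\le\gamma .
\]
This is the case $k=1$. Since $\deg q_{j-1}=j-1$, the number $\sigma=\sum_ic_i=\lim_{z\to\infty}zg(z)$ is nonzero.

Now let $k\ge2$. By induction, $q_{j-k}/q_{j-1}$ is a linear combination of functions $1/p$, where $p$ is a monic divisor of $q_{j-1}$ of degree $k-1$, and the moduli of the coefficients sum to at most $\gamma^{k-1}$. It therefore suffices to write each $g/p$ as a sum of the form in~(\ref{expand}) with $\sum|c_S|\le\gamma$.

Choose $v\in\C^j$ with $v_i^2=c_i$, and put
\[
D=\operatorname{diag}(r_{1j},\dots,r_{jj}),\qquad R=(zI-D)^{-1},\qquad M=D-\sigma^{-1}vv^TD .
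\]
Then $v^Tv=\sigma$, $v^*v\le\gamma$, and $g=v^TRv$. Because $DR=zR-I$,
\[
\det(zI-M)=\det(zI-D)\bigl(1+\sigma^{-1}v^TDRv\bigr)
=\det(zI-D)\,\frac{zg(z)}{\sigma}=z\prod_{i=1}^{j-1}(z-r_{i,j-1}).
\]
As $v^TM=0$, the matrix $M$ maps $\C^j$ into the hyperplane $\{x:v^Tx=0\}$. The eigenvalues of its restriction to this hyperplane are thus the zeros of $q_{j-1}$. Triangularize the restriction by Schur's theorem, placing the zeros of $p$ first. This gives a $j\times(k-1)$ matrix $U$ and a square matrix $W$ with
\[
U^*U=I,\qquad v^TU=0,\qquad MU=UW,\qquad\det(zI-W)=p(z).
\]
With $y^T=\sigma^{-1}v^TDU$ we have $DU=UW+vy^T$, and hence $U=RU(zI-W)-Rvy^T$. Setting
\[
E=\begin{pmatrix}v^T\\U^*\end{pmatrix},\qquad F=\begin{pmatrix}v&U\end{pmatrix},
\]
we obtain
\[
ERF\begin{pmatrix}1&-y^T\\0&zI-W\end{pmatrix}
=E\begin{pmatrix}Rv&U\end{pmatrix}
=\begin{pmatrix}g&0\\U^*Rv&I\end{pmatrix}.
\]
Consequently $g/p=\det(ERF)$. The Cauchy--Binet formula expands this determinant as in~(\ref{expand}) with $c_S=\det E_S\det F_S$, where $E_S$ consists of the columns of $E$, and $F_S$ of the rows of $F$, indexed by $S$. By the Cauchy--Schwarz inequality, the Cauchy--Binet formula again, and Hadamard's inequality,
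\[
\sum_{|S|=k}|c_S|\le\bigl(\det(EE^*)\det(F^*F)\bigr)^{1/2}\le v^*v\le\gamma .\qedhere
\]
\end{proof}

We next define the norms in which the factorization will be carried out. Fix positive radii $t_1,\dots,t_n$, and for $S\subseteq\{1,\dots,n\}$ put
\[
\pi_S(z)=\prod_{i\in S}(z-r_i),\qquad u_S(z)=\prod_{i\in S}\frac{t_i}{z-r_i},
\]
empty products being equal to one. For nonempty $J\subseteq\{1,\dots,n\}$, let $V_J$ be the space of functions $Q/\pi_J$, where $Q$ is an $m\times m$ matrix polynomial of degree less than $|J|$.

A \emph{tail} of $J$ is a nonempty set of the form $\{i\in J:i\ge k\}$. As $S$ runs through the tails of $J$, the polynomials $\pi_Ju_S$ have the degrees $0,\dots,|J|-1$. Every $G\in V_J$ can therefore be written as
\begin{equation}
\label{representation}
G=\sum_{\emptyset\ne S\subseteq J}B_Su_S,\qquad B_S\in\C^{m\times m},
\end{equation}
and exactly one such representation uses only tails. Let $\nu_J(G)$ be the infimum of $\sum\|B_S\|$ over all representations~(\ref{representation}), and let $\nu_J^*(G)$ be the value of this sum for the representation by tails. Clearly
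\begin{equation}
\label{pointwise}
\|G(z)\|\le\nu_J(G)\,\max_{i\in J}\frac{t_i}{|z-r_i|}
\qquad\text{if } |z-r_i|\ge t_i\text{ for all }i\in J .
\end{equation}
It follows that $\nu_J$, like $\nu_J^*$, is a norm on $V_J$.

In the next two lemmas, $J$ is the disjoint union of nonempty sets $K$ and $L$, and for some $\theta$ with $0<\theta\le1$,
\begin{equation}
\label{theta}
t_i+t_j\le\theta\,|r_i-r_j|\qquad(i\in K,\ j\in L).
\end{equation}
Then $\pi_K$ and $\pi_L$ are coprime. By partial fractions, each $G\in V_J$ is uniquely a sum $[G]_K+[G]_L$ with $[G]_K\in V_K$ and $[G]_L\in V_L$. Note also that $XY\in V_J$ when $X\in V_K$ and $Y\in V_L$.

\begin{lemma}
\label{splitting}
Assume~(\ref{theta}). For $G\in V_J$, $X\in V_K$, and $Y\in V_L$,
\begin{align}
\nu_K([G]_K)+\nu_L([G]_L)&\le\nu_J(G),\label{split1}\\
\nu_K([XY]_K)+\nu_L([XY]_L)&\le\theta\,\nu_K(X)\,\nu_L(Y).\label{split2}
\end{align}
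Both inequalities also hold with $\nu^*$ in place of $\nu$.
\end{lemma}

\begin{proof}
Let $S\subseteq K$ and $T\subseteq L$ be nonempty. We claim that $u_Su_T$ is a linear combination of functions $u_{S'}$ and $u_{T'}$, with $S'$ a tail of $S$ and $T'$ a tail of $T$, in which the moduli of the coefficients sum to at most $\theta$. Let $i=\min S$ and $j=\min T$. Decomposing $1/((z-r_i)(z-r_j))$ into partial fractions gives
\[
u_Su_T=\frac{t_j}{r_i-r_j}\,u_Su_{T\setminus\{j\}}-\frac{t_i}{r_i-r_j}\,u_{S\setminus\{i\}}u_T .
\]
Each of the two products on the right either equals $u_S$ or $u_T$ or, by induction on $|S|+|T|$, is a combination of the required functions whose coefficients have moduli summing to at most $\theta\le1$. The corresponding sum for $u_Su_T$ is then at most $(t_i+t_j)/|r_i-r_j|\le\theta$, which proves the claim.

To obtain~(\ref{split1}), take a representation~(\ref{representation}) of $G$ and apply the claim to each $u_S=u_{S\cap K}u_{S\cap L}$ for which $S$ meets both $K$ and $L$. This produces representations of $[G]_K$ and $[G]_L$ without increasing the total of the norms of the coefficients, and we take the infimum. For~(\ref{split2}), let $X=\sum B_Su_S$ and $Y=\sum C_Tu_T$. Apply the claim to every term of $XY=\sum B_SC_Tu_Su_T$, use $\|B_SC_T\|\le\|B_S\|\|C_T\|$, and take infima.

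Finally, a tail of $J$ meets each of $K$ and $L$ in a tail of that set or not at all, and a tail of a tail is a tail. The argument therefore turns representations by tails into representations by tails, which proves the statement about $\nu^*$.
\end{proof}

\begin{lemma}
\label{twofactors}
Assume~(\ref{theta}), and let $G\in V_J$ with $a=\nu_J(G)\le1$. Define $X_k\in V_K$ and $Y_k\in V_L$ by
\begin{equation}
\label{recursion}
X_1+Y_1=G,\qquad X_k+Y_k=-\sum_{h=1}^{k-1}X_hY_{k-h}\quad(k\ge2).
\end{equation}
Then the series $X=\sum_kX_k$ and $Y=\sum_kY_k$ converge absolutely,
\[
I+G=(I+X)(I+Y),
\]
and
\begin{equation}
\label{inherit}
\nu_K(X)\le a,\qquad\nu_L(Y)\le a,\qquad
\bigl(1-\theta\nu_K(X)\bigr)\bigl(1-\theta\nu_L(Y)\bigr)\ge1-\theta a .
\end{equation}
Truncating either series after $N$ terms leaves an error of norm at most $a\theta^N$. The lemma also holds with $\nu^*$ in place of $\nu$ throughout.
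\end{lemma}

\begin{proof}
Let $x_k=\nu_K(X_k)$ and $y_k=\nu_L(Y_k)$. Lemma~\ref{splitting} gives
\[
x_1+y_1\le a,\qquad x_k+y_k\le\theta\sum_{h=1}^{k-1}x_hy_{k-h}\quad(k\ge2).
\]
Fix $N$, and consider the polynomials $\xi(\tau)=\sum_{k=1}^Nx_k\tau^k$ and $\eta(\tau)=\sum_{k=1}^Ny_k\tau^k$. For $\tau\ge0$ they satisfy $\xi+\eta\le a\tau+\theta\xi\eta$, that is,
\begin{equation}
\label{key}
\bigl(1-\theta\xi(\tau)\bigr)\bigl(1-\theta\eta(\tau)\bigr)\ge1-\theta a\tau .
\end{equation}
For $0\le\tau<1/\theta$ the right-hand side is positive, so neither factor on the left vanishes there. Both factors equal one at $\tau=0$, and hence both lie in $(0,1]$ on this interval. Each is then at least as large as their product. By continuity,
\begin{equation}
\label{linear}
\xi(\tau)\le a\tau,\qquad\eta(\tau)\le a\tau\qquad(0\le\tau\le1/\theta).
\end{equation}

Taking $\tau=1$ and letting $N\to\infty$ shows that $\sum x_k\le a$ and $\sum y_k\le a$, so both series converge absolutely. Summing~(\ref{recursion}) over $k$ gives $X+Y=G-XY$, which is the factorization. Since $\nu_K(X)\le\sum x_k$ and $\nu_L(Y)\le\sum y_k$, the inequalities~(\ref{inherit}) follow from~(\ref{key}) and~(\ref{linear}) at $\tau=1$. From~(\ref{linear}) at $\tau=1/\theta$ we get
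\[
\sum_{k>N}x_k\le\theta^{N+1}\sum_{k\ge1}x_k\theta^{-k}\le a\theta^N,
\]
and likewise for the $y_k$. Only Lemma~\ref{splitting} was used, so the same proof applies to $\nu^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $t_1=\dots=t_n=\gamma\rho$, $\theta=2\gamma\rho/\delta$, and $J=\{1,\dots,n\}$. We have
\[
\frac{A_n^{-1}P}{q_n}=I+G,\qquad G=\sum_{k=1}^nA_n^{-1}A_{n-k}\,\frac{q_{n-k}}{q_n}\in V_J .
\]
Since $1/\pi_S=(\gamma\rho)^{-|S|}u_S$, Lemma~\ref{expansion} and~(\ref{radius}) give
\[
\nu_J(G)\le\|A_n^{-1}\|\sum_{k=1}^n\|A_{n-k}\|\,\frac{\gamma^k}{(\gamma\rho)^k}=1 .
\]

By~(\ref{separation}), Lemma~\ref{twofactors} applies with $K=J_1$ and $L=J_2\cup\dots\cup J_s$. The second factor $I+Y$ satisfies $\nu_L(Y)\le1$, so the lemma can be applied to it in turn, with $K=J_2$, and so on. After $s-1$ steps we have $I+G=(I+G_1)\cdots(I+G_s)$ with $G_\ell\in V_{J_\ell}$ and, by~(\ref{inherit}),
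\begin{equation}
\label{allfactors}
\nu_{J_\ell}(G_\ell)\le1,\qquad\prod_{\ell=1}^s\bigl(1-\theta\nu_{J_\ell}(G_\ell)\bigr)\ge1-\theta .
\end{equation}
The functions $P_\ell=\pi_{J_\ell}(I+G_\ell)$ are monic matrix polynomials of degree $|J_\ell|$, and they satisfy~(\ref{factorization}). If $z\notin\Reg_\ell$, then $\|G_\ell(z)\|<1$ by~(\ref{pointwise}), so $P_\ell(z)$ is nonsingular.

If $\delta>2\gamma\rho$, the sets $\Reg_\ell$ are disjoint. Let $\tilde P_1,\dots,\tilde P_s$ be a second set of factors with the same properties. Then
\[
\tilde P_1^{-1}P_1=(\tilde P_2\cdots\tilde P_s)(P_2\cdots P_s)^{-1}.
\]
The left-hand side has no poles outside $\Reg_1$, and the right-hand side has none in $\Reg_1$. This rational function is thus a polynomial, and it tends to $I$ at infinity. Hence $\tilde P_1=P_1$, and uniqueness follows by cancelling this factor and repeating the argument.

If $J_\ell=\{i\}$, then $G_\ell=(r_iI-Z_i)/(z-r_i)$, so that $\nu_{J_\ell}(G_\ell)=\|Z_i-r_iI\|/(\gamma\rho)$. All factors of the product in~(\ref{allfactors}) lie in $[0,1]$, and (a) follows.

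In the situation of (b), $q_j/q_n=\rho^{j-n}u_{\{j+1,\dots,n\}}$. Thus $G$ is already represented by tails, and $\nu_J^*(G)\le1$. The recursion~(\ref{recursion}) does not depend on the norm, so the same functions $G_\ell$ satisfy $\nu^*_{J_\ell}(G_\ell)\le1$. Let $J_\ell=\{i_1<\dots<i_d\}$, and write
\[
P_\ell(z)=\sum_{h=0}^dB_h(z-r_{i_1})\cdots(z-r_{i_h}),\qquad B_d=I .
\]
Then $\sum_{h<d}\|B_h\|\rho^{h-d}=\nu^*_{J_\ell}(G_\ell)\le1$, which says that the Cauchy radius of $P_\ell$ is at most $\rho$.
\end{proof}

The answer to the question in the introduction is now immediate.

\begin{corollary}
\label{components}
In the setting of Theorem~\ref{melman}, with $q_n$ monic, let $\mathcal C_1,\dots,\mathcal C_s$ be the components of $\Reg$ that contain zeros of $q_n$, listed in any order. There is a unique factorization $P=A_nP_1\cdots P_s$ into monic matrix polynomials such that the eigenvalues of $P_\ell$ are those of $P$ in $\mathcal C_\ell$, with the same multiplicities.
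\end{corollary}

\begin{proof}
We may assume $s\ge2$. Zeros of $q_n$ in different components are more than $2\gamma\rho$ apart, so Theorem~\ref{main} applies with $J_\ell=\{i:r_i\in\mathcal C_\ell\}$. Since $\Reg_\ell\subseteq\mathcal C_\ell$, taking determinants in~(\ref{factorization}) identifies the eigenvalues of $P_\ell$. Their number fixes the degree of $P_\ell$, and the uniqueness argument above applies with $\mathcal C_\ell$ in place of $\Reg_\ell$.
\end{proof}

Monic polynomials with weakly interlacing real zeros, and in particular the monic classical orthogonal polynomials, form $1$-bases (\cite[Lemma~8.4.5]{RS}; see also~\cite{Melman}). In such a basis, $P$ can therefore be factored across every gap of length at least $2\rho$ between consecutive zeros of $q_n$.

If all $n$ zeros of $q_n$ are at mutual distances at least $\delta>2\gamma\rho$, then $P$ splits into linear factors. Taking logarithms in~(\ref{product}) gives
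\[
\sum_{i=1}^n\|Z_i-r_iI\|\le-\frac{\delta}{2}\log\left(1-\frac{2\gamma\rho}{\delta}\right).
\]
For $\delta\ge4\gamma\rho$ the right-hand side is at most $(2\log2)\gamma\rho<1.39\,\gamma\rho$. The eigenvalues then lie in $n$ disks centered at the $r_i$ whose radii \emph{add up} to less than $1.39$ times the radius of a single disk of $\Reg$.

Once $G$ has been formed, the recursion~(\ref{recursion}) needs only matrix products and scalar partial fractions, and it converges geometrically when $\delta>2\gamma\rho$. Moreover, the proof of Theorem~\ref{main} never counts eigenvalues. It remains valid when the $A_j$ are bounded operators on a complex Banach space and $A_n$ is invertible, with the spectrum in place of the eigenvalues. Indeed, $V_J$ is then complete for $\nu_J^*$, and $\nu_J$ is an equivalent norm because each $u_S$ is a fixed scalar combination of the functions belonging to tails.

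\section{Examples}
\label{examples}

We use the $1$-norm in this section, and $E_{12}$ and $E_{21}$ denote the two off-diagonal $2\times2$ matrix units.

\subsection{Quadratic matrix polynomials}

\noindent{\bf Example 1.} One of the damped mass-spring systems in~\cite[Example~1]{Melman} has the matrix polynomial $Iz^2+Tz+8T$, where $T=\operatorname{tridiag}(-1,3,-1)$ has order $50$. We add to the stiffness matrix an arbitrary matrix $\Delta$, which need not commute with $T$. In the basis $q_0=1$, $q_1=z+8$, $q_2=z^2+3z+24$ used there, the polynomial becomes
\[
P=Iq_2+(T-3I)q_1+\Delta q_0 .
\]
The zeros of $q_2$ are at distance $\delta=\sqrt{87}$ from each other and at distance $8$ from the zero of $q_1$. Thus we may take $\gamma=16/\sqrt{87}$, while $\rho=1+\sqrt{1+\|\Delta\|_1}$. Condition~(\ref{separation}) reads $32\rho\le87$, and it holds whenever $\|\Delta\|_1\le1.95$. For every such $\Delta$ we have $P(z)=(zI-Z_1)(zI-Z_2)$ with $\|Z_i-r_iI\|_1\le\gamma\rho$, so the equation of motion reduces to two first-order systems that are solved in succession.

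\medskip
\noindent{\bf Example 2.} Equality can occur in~(\ref{product}). Let $m=1$, $r_1=\delta/2$, and $r_2=-\delta/2$. Choose distinct $e_1,e_2\in(0,\delta/2)$, and put
\[
P(z)=(z-r_1+e_1)(z-r_2-e_2).
\]
The polynomial $q_1=P-q_2$ has degree one, and the moduli of the residues of $q_1/q_2$ add up to $\gamma=e_1+e_2-2e_1e_2/\delta$. With a small enough constant $q_0$ we obtain a $\gamma$-basis in which $P=q_2+q_1$, so that $\rho=1$. Then
\[
1-\frac{2\gamma\rho}{\delta}=\left(1-\frac{2e_1}{\delta}\right)\left(1-\frac{2e_2}{\delta}\right)>0 .
\]
Since $e_1,e_2<\gamma$, the two factors defining $P$ are the unique factors of Theorem~\ref{main}, and $|Z_i-r_i|=e_i$.

\subsection{Matrix polynomials of higher degree}

\noindent{\bf Example 3.} The constant $2$ in~(\ref{separation}) is best possible for every configuration of zeros. More precisely, take any points $r_1,\dots,r_n$, any ordered partition with $\delta>0$, and any $\rho$ with $\delta/2<\rho<\delta$. We construct a monic $2\times2$ matrix polynomial that has Cauchy radius $\rho$ in a Newton basis with these nodes, but has no factorization~(\ref{factorization}) with $P_\ell$ monic of degree $|J_\ell|$ and with eigenvalues in $\Reg_\ell$.

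Let $a$ and $b$ be nodes from different sets with $|a-b|=\delta$, where $a$ belongs to the set $J_k$ and $b$ to a later one. Put $c=(a+b)/2$, $\varepsilon=\rho^2-\delta^2/4$, $h(z)=q_n(z)/((z-a)(z-b))$, and
\[
Q(z)=(z-c)^2I+\varepsilon E_{12},\qquad P=hQ .
\]
In a Newton basis whose last two nodes are $a$ and $b$,
\[
P=Iq_n+\left(\tfrac14(a-b)^2I+\varepsilon E_{12}\right)q_{n-2},
\]
so the Cauchy radius is $\rho$.

Suppose that a factorization exists, and let $F_1=P_1\cdots P_k$ and $F_2=P_{k+1}\cdots P_s$. Write $h=h_1h_2$ with monic factors, where $h_1$ collects the zeros of $h$ that belong to $J_1,\dots,J_k$. Then $\deg h_i=\deg F_i-1$. Since $\rho<\delta$, the matrix $F_2$ is nonsingular at the zeros of $h_1$. Hence $F_1/h_1=h_2QF_2^{-1}$ has no poles, and it is a monic polynomial of degree one. The same holds for $F_2/h_2=h_1F_1^{-1}Q$. It follows that
\[
Q(z)=\bigl((z-c)I-X\bigr)\bigl((z-c)I-Y\bigr)
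\]
for some matrices $X$ and $Y$, which forces $Y=-X$ and $X^2=-\varepsilon E_{12}$. This is impossible: $X$ would be nilpotent, and a nilpotent $2\times2$ matrix has square zero.

\medskip
\noindent{\bf Example 4.} The eigenvalue count in Theorem~\ref{melman} uses only that~(\ref{rouche}) holds outside the disks. We show that this is not enough for a factorization, even when the two groups of centers are separated by an arbitrarily large multiple of the radius.

Let $N\ge1000$, $n=16N$, $\omega=\exp(\pi\sqrt{-1}/16)$, and $\beta_j=1+j/16$ for $j=1,\dots,16$. Define
\[
q=\prod_{j=1}^{16}(z^N-\beta_j^N),\qquad
p_\pm=\prod_{j\text{ odd}}(z^N-\omega^{\pm1}\beta_j^N),\qquad
\tilde p_\pm=\prod_{j\text{ even}}(z^N-\omega^{\mp1}\beta_j^N).
\]
Put $f_\pm=p_\pm\tilde p_\pm$, $\varphi=(f_++f_-)/2$, and $\psi=(f_+-f_-)/2$. The $f_\pm$ are monic polynomials in $z^N$ with $f_+(0)=f_-(0)$. Thus $\deg\psi\le n-N$ and $\psi(0)=0$, and
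\[
P(z)=\begin{pmatrix}\varphi&z\psi\\\psi/z&\varphi\end{pmatrix}
=qI+(\varphi-q)I+z\psi E_{12}+\frac{\psi}{z}E_{21}
\]
is a monic matrix polynomial of degree $n$. The nonzero polynomials among $\varphi-q$, $z\psi$, and $\psi/z$ have degrees that are less than $n$ and distinct modulo $N$. They can therefore be included in a basis with $\deg q_j=j$ and $q_n=q$.

Divide the zeros of $q$ into two groups according to the parity of $j$, so that $\delta=1/16$, and consider the disks of radius $t=20/N$ centered at these zeros. Then $\delta/t=n/5120>2$. We prove two facts.

\smallskip
\emph{Inequality~(\ref{rouche}) holds at every point whose distance from the zeros of $q$ is at least $t$.}
Let $z\ne0$ be such a point, and put $\kappa=1+|z|+1/|z|$. The left-hand side of~(\ref{rouche}) is
\begin{equation}
\label{lhs}
\left|\frac{\varphi}{q}-1\right|+\left(|z|+\frac1{|z|}\right)\left|\frac{\psi}{q}\right|
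\le\kappa\,\max_\pm\left|\frac{f_\pm}{q}-1\right| .
\end{equation}
Every point of the circle of radius $\beta_j$ about the origin is within $2\pi/N$ of a zero of $q$, so $\bigl||z|-\beta_j\bigr|>13/N$. Let $\xi_j$ be the one of $(z/\beta_j)^N$ and $(\beta_j/z)^N$ that has modulus less than one, and let $\mu=\max_j|\xi_j|^{1/N}$. Since $\beta_j\le2$, we have $\mu\le(1+6.5/N)^{-1}$, and therefore
\[
\mu^{N-1}\le\exp\left(-\frac{6.5(N-1)}{N+6.5}\right)<0.01 .
\]
The $j$th factor of $f_\pm/q$ is
\[
\frac{z^N-\zeta_j\beta_j^N}{z^N-\beta_j^N}=
\begin{cases}
1+(1-\zeta_j)\xi_j/(1-\xi_j)&\text{if }|z|>\beta_j,\\[2pt]
\zeta_j\bigl(1+(1-\bar\zeta_j)\xi_j/(1-\xi_j)\bigr)&\text{if }|z|<\beta_j,
\end{cases}
\]
where the $\zeta_j$ alternate between $\omega$ and $\bar\omega$. As $|1-\omega|\le\pi/16$, this gives $f_\pm/q=\Omega\prod_{j=1}^{16}(1+\varepsilon_j)$ with $|\varepsilon_j|\le\mu^N/5$. Here $\Omega\in\{1,\omega,\bar\omega\}$, and $\Omega=1$ unless $1\le|z|\le2$. Consequently
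\[
|f_\pm/q-1|\le|\Omega-1|+\exp(3.2\mu^N)-1\le|\Omega-1|+4\mu^N .
\]
For $1\le|z|\le2$ we have $\kappa\le3.5$, so $\kappa|\Omega-1|\le0.7$ in all cases. Also $\kappa\mu\le3.5$ in all cases, because $\mu\le|z|$ for $|z|<1$ and $\mu=2/|z|$ for $|z|>2$. Hence~(\ref{lhs}) is at most $0.7+14\mu^{N-1}\le0.84$. By continuity, the left-hand side of~(\ref{rouche}) obeys the same bound at $z=0$.

\smallskip
\emph{There is no factorization $P=P_1P_2$ into monic factors of degree $8N$ with the eigenvalues of $P_1$ in one group of disks and those of $P_2$ in the other.}
Suppose that there is one, with the eigenvalues of $P_1$ in the disks belonging to even $j$. We have
\[
P(z)\begin{pmatrix}z\\\pm1\end{pmatrix}=f_\pm(z)\begin{pmatrix}z\\\pm1\end{pmatrix}.
\]
The $8N$ zeros of $p_\pm$ are distinct and lie on circles of radius $\beta_j$ with $j$ odd, where $P_1$ is nonsingular. Thus $P_2(z)(z,\pm1)^T$ vanishes at these zeros. Let $(b,d)$ be the second row of $P_2$, so that $\deg b<8N$ and $d$ is monic of degree $8N$. Then
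\[
zb+d=\lambda_+p_+,\qquad zb-d=\lambda_-p_-
\]
for some constants $\lambda_\pm$. Comparing the coefficients of $z^{8N}$ gives $\lambda_+-\lambda_-=2$. On the other hand, $p_-(0)=\omega^{-16}p_+(0)=-p_+(0)\ne0$, so adding the two equations at $z=0$ gives $\lambda_+=\lambda_-$, a contradiction. The other order of the groups is excluded in the same way, with $\tilde p_\pm$ in place of $p_\pm$.

\smallskip
By contrast, Theorem~\ref{main} factors, in both orders, every matrix polynomial with $0<\gamma\rho\le1/32$ in a $\gamma$-basis that ends with this same $q$.

\bigskip
\noindent{\bf Summary}
\newline
For a matrix polynomial with nonsingular leading coefficient in a $\gamma$-basis, any division of the zeros of $q_n$ into groups at least $2\gamma\rho$ apart yields a factorization with one monic factor per group. In particular, the eigenvalues in each component of Melman's region are those of a factor. The threshold does not depend on the degree, the size of the matrices, or the arrangement of the groups, and it cannot be lowered for any arrangement. The factors are given by explicit convergent series, and in a Newton basis they inherit the bound on the Cauchy radius.

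\end{document}
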